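# When the Stability Condition Is the Exact Threshold of Non-binary and Hybrid LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability condition describes a decoder that has almost finished. In this paper we show that, for several classes of non-binary and hybrid LDPC codes, it gives the exact threshold of both belief propagation (BP) and maximum a posteriori (MAP) decoding. We consider the symbol error probability on locally tree-like graphs, with random labels and cosets. Stability is necessary under MAP decoding for every hybrid family. We prove that it is sufficient under BP in three cases:

- ternary cycle codes, for every bounded degree distribution and every memoryless channel;
- $D$-regular cycle codes over $\mathbb F_q$ on the $q$-ary symmetric channel, when $q\le D^{2/3}/32$;
- hybrid families with symbols of degree two, on the binary symmetric and Gaussian channels, once the check degrees are scaled up sufficiently.

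The exponent $2/3$ is sharp, and the ternary result does not extend to $q=4$.

## I. Introduction

Non-binary LDPC codes [1] are often used with symbols of degree two. Such codes are called ultra-sparse, or cycle codes. Hybrid LDPC codes [2], [3] add the freedom to mix groups of several orders. The messages of these codes are vectors, and their thresholds are usually estimated by simulating density evolution.

The one quantity available in closed form is the stability condition. It was introduced in [4] and extended to non-binary codes in [5]–[7]. Sassatelli and Declercq [3] studied it for hybrid codes and used it to compare them with codes over a single field. The condition is local, however. It does not say whether the decoder ever reaches the region where it applies.

Our aim is to find out when this local condition is the true threshold. For binary cycle codes the answer is classical: the maximum-likelihood (ML) threshold of Decreusefond and Zémor [8] is the stability bound. Liu and Urbanke [9] showed that stability also limits MAP decoding of binary LDPC codes. For larger alphabets, a check can add two different wrong symbols and produce a third. This creates a positive quadratic term in the Bhattacharyya bounds of [5], [7], and the binary argument breaks down. The question resembles that of the tightness of the Kesten–Stigum bound for Potts models [10].

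The closest work is that of Apte et al. [11], on $D$-regular cycle codes over $\mathbb F_q$ built on the Linial–Simkin graphs of high girth. On the $q$-ary symmetric channel, and for $q\le D^{2/3}/32$, they place the ML word error threshold between $(1-16q/D^{2/3})\delta_{\rm cyc}$ and $\delta_{\rm cyc}$. Here $\delta_{\rm cyc}\sim(q-1)/(4D^2)$ is the limit imposed by single cycles. They prove that minimum-weight decoding is NP-hard for $q>2$, and they certify a polynomial-time decoder at a lower noise level.

In the same range of $q$, we obtain the symbol error threshold exactly and show that BP attains it. We also show that the exponent $2/3$ marks a real transition. For $q=3$ we need no restriction on the degree or the channel. For instance, ternary cycle codes on cubic graphs of large girth have threshold exactly $1/9$ on the symmetric channel. We obtain exact ML word error thresholds too, on slightly shortened random regular graphs instead of the ensemble of [11].

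Section II defines the codes. Section III studies their messages and proves two inequalities for check nodes. Section IV states and proves the main theorem. Section V gives its consequences and its limits.

## II. The Classes of Codes

Let $G(q)=(\mathbb Z/2\mathbb Z)^m$ for $q=2^m$. A *hybrid family* has finitely many symbol types $\alpha$ and check types $\beta$. A symbol of type $\alpha$ has degree $i_\alpha\ge2$ and lies in $G(q_\alpha)$. A check of type $\beta$ has degree $j_\beta\ge2$ and group $G(q_\beta)$. We write $q$ for the largest order.

Each edge carries a label $A$, which is an injective linear map from the group of its symbol to that of its check. The labels are independent and uniform. The syndrome of a check is the sum of $AX$ over its edges.

As in [3], $\pi(\alpha,\beta)$ is the proportion of edges joining types $\alpha$ and $\beta$. All its marginals are positive. We allow any sequence of Tanner graphs, with $n$ symbols, whose neighborhoods converge in law to the associated tree. In this tree the further neighbors of a node have independent types, drawn from $\pi(\cdot|\alpha)$ or $\pi(\cdot|\beta)$.

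A family of *cycle codes over $\mathbb F_q$*, for any prime power $q$, is defined in the same way. Every group is $\mathbb F_q$, there is one symbol type, of degree two, and the labels are uniform in $\mathbb F_q^*$. The symbols are then the edges of a graph whose vertices are the checks. The family is *$D$-regular* if all checks have degree $D\ge3$.

Symbols of type $\alpha$ are sent over an arbitrary memoryless channel $W_\alpha$. We use a random coset, as in [5]. Thus the word $\mathbf X$ is uniform, and the decoder knows the graph, the labels, the output $\mathbf Y$ and the syndrome $\mathbf S$.

For a channel that is symmetric under translations, this is equivalent to using the linear code itself. The *$q$-ary symmetric channel* replaces a symbol, with probability $p\le1-1/q$, by a uniform different symbol. It is also invariant under multiplication by $\mathbb F_q^*$. On this channel, our results for cycle codes therefore hold for every choice of nonzero labels.

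**Definition 1.** BP *succeeds* if its symbol error probability after $t$ iterations tends to zero when $n\to\infty$ and then $t\to\infty$. MAP decoding *fails* if $\liminf H(\mathbf X|\mathbf Y,\mathbf S)/n>0$.

In the second case, Fano's inequality bounds the symbol error probability of every decoder away from zero. Logarithms are natural throughout.

## III. Properties of the Messages

### A. Likelihood Ratios

A *message* is a random probability vector $P$ on a group, together with a true value $X$ whose conditional law is $P$. Put $R(a)=P(X+a)/P(X)$. For $a\ne0$, define

$$z(a)=\mathbb E\sqrt{R(a)}=\mathbb E\sum_x\sqrt{P(x)P(x+a)},$$

$$\omega(a)=\mathbb E\min(1,R(a))=\mathbb E\sum_x\min(P(x),P(x+a)).$$

Both are expectations of concave functions of $P$, so additional observations can only decrease them. We have $\omega(a)\le z(a)$, and the error probability $P_e=\mathbb E(1-\max P)$ satisfies

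$$\tfrac12\omega(a)\le P_e\le\tfrac12\sum_{b\neq0}\omega(b). \tag{1}$$

Let $\zeta_a$ be the law of $\ln R(a)$ weighted by $\sqrt{R(a)}$. This measure on $\mathbb R$ has mass $z(a)$, and $\zeta_{-a}$ is its reflection. When independent ratios are multiplied, these measures are convolved.

For the output of the channel $W_\alpha$, we set

$$\Delta_\alpha=\sum_{a\ne0}z(a),\qquad \nu_\alpha=\frac1{\Delta_\alpha}\sum_{a\ne0}\zeta_a ,$$

and we assume $\Delta_\alpha>0$. The probability law $\nu_\alpha$ is even. Its variance is finite, because $\sqrt R\ln^2R$ is bounded for $R\le1$.

### B. Extension, Truncation and the Symbol Nodes

The *inputs* of a check are the messages of its other symbols, extended by their labels. The *check message* $Q$ is their convolution, that is, the posterior law of their sum. Since the labels are uniform, $\zeta_b$ is the same for all $b\ne0$, both for an input and for $Q$. In particular it is even.

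Let $z_\beta^{(t)}$ be the value of $z(b)$ for a check message of type $\beta$ at iteration $t$, with $z_\beta^{(0)}=1$. This sequence is nonincreasing. By (1), BP succeeds if its limit is zero for every $\beta$.

Truncating $Q$ by a label $A$ gives the ratio $R_Q(-Aa)$ in direction $a$. A symbol multiplies its channel ratio by $i_\alpha-1$ such ratios, which are independent. Extension by $A$ moves the result to direction $Aa$ and puts zero outside the image of $A$. Hence the sum of the values $z(b)$ of the $j_\beta-1$ inputs of a check is

$$w_\beta=\frac{j_\beta-1}{q_\beta-1}\sum_\alpha\pi(\alpha|\beta)\,\Delta_\alpha\, y_\alpha^{\,i_\alpha-1},
\qquad y_\alpha=\sum_{\beta'}\pi(\beta'|\alpha)z_{\beta'} . \tag{2}$$

**Lemma 1.** Suppose that $\nu_\alpha\{\ell:e^{\ell/2}\le\tau\}\ge2\gamma$ for all $\alpha$. Then, at every iteration, every check input satisfies

$$\mathbb E\big[\sqrt{R(b)};\ \sqrt{R(b)}\le\tau\big]\ge\gamma\,\mathbb E\sqrt{R(b)}\qquad(b\ne0). \tag{3}$$

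*Proof.* The measure $\zeta_b$ of an input is a nonnegative combination of convolutions of some $\nu_\alpha$ with an even probability law. An even law gives mass at least $1/2$ to $(-\infty,0]$. ∎

### C. Gain and Loss at a Check Node

A check gains Bhattacharyya mass when errors in different directions combine. It loses mass when two inputs propose the same direction. The next lemma keeps both effects. Let $\kappa(y)=(e^y-1-y)/y^2$, with $\kappa(0)=1/2$.

**Lemma 2.** Consider $k\ge2$ independent and identically distributed inputs on a group of order $q$. Suppose that they satisfy (3), and that $\mathbb E\sqrt{R(b)}=w/k$ for all $b\neq0$. Then the average $z$ of $z(b)$ over $b\ne0$, for their convolution, satisfies

$$z\le w-w^2\left(\frac{\gamma^2}{8\tau+4\gamma w}-(q-1)\,\kappa\big((q-1)w\big)\right). \tag{4}$$

*Proof.* We have $Q(\sum X_i)\ge\prod P_i(X_i)$. Therefore

$$R_Q(b)\le\sum_{b_1+\dots+b_k=b}\ \prod_iR_i(b_i).$$

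Separate the terms in which exactly one $b_i$ is nonzero. Subadditivity of the square root gives

$$\sum_{b\ne0}\sqrt{R_Q(b)}\le\sum_{b\ne0}\Big(\sum_iR_i(b)\Big)^{1/2}+\sum_{|I|\ge2}\ \prod_{i\in I}\ \sum_{b\ne0}\sqrt{R_i(b)} .$$

With $y=(q-1)w$, the last sum has expectation $(1+y/k)^k-1-y\le\kappa(y)y^2$.

For the first sum, fix $b$. Let $U_i$ equal $\sqrt{R_i(b)}$ when this is at most $\tau$, and zero otherwise. Put $V=k\,\mathbb EU_1$, so that $V\ge\gamma w$. Then

$$\mathbb E\Big(\sum_iR_i(b)\Big)^{1/2}\le w-V+\mathbb E\|U\|_2 .$$

By convexity of the norm, we may replace the $U_i$ by independent variables in $\{0,\tau\}$ with the same mean. Let $N$ and $N'$ be binomial, with $k$ and $k-1$ trials and success probability $V/(k\tau)$. We obtain

$$\mathbb E\|U\|_2\le\tau\,\mathbb E\sqrt N=V\,\mathbb E(1+N')^{-1/2}\le V\big(1-\tfrac14\mathbb P(N'\ge1)\big).$$

Moreover, $\mathbb P(N'\ge1)\ge1-e^{-V/(2\tau)}\ge V/(2\tau+V)$. The loss is thus at least $V^2/(8\tau+4V)$, which increases with $V$. Averaging over $b$ proves (4). ∎

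### D. Subadditivity over the Ternary Field

For a probability vector $P$ on $\mathbb F_3$, write $Z(P)=\sum_{i<j}\sqrt{P(i)P(j)}$ and $P^-(i)=P(-i)$. A ternary message has $z(1)=z(2)=\mathbb EZ(P)$.

**Lemma 3.** For all probability vectors $P,P'$ on $\mathbb F_3$,

$$\tfrac12\big(Z(P*P')+Z(P^-*P')\big)\le Z(P)+Z(P').$$

*Proof.* Let $a,A$ be the second and third elementary symmetric functions of the entries of $P$, and let $x=Z(P)$. Define $b,B,y$ in the same way from $P'$. Expanding the square gives

$$x^2=a+2u,\qquad u=\sqrt{A(1+2x)}. \tag{5}$$

Likewise $y^2=b+2v$, with $v=\sqrt{B(1+2y)}$. We also have $9A\le a\le x^2$. Since $\sqrt{P(i)P(j)}\le1/2$, we have $a\le x/2$. The same bounds hold for $P'$.

Let $\xi=\sum_hP(h)e^{2\pi\mathrm ih/3}$. Then

$$3a=1-|\xi|^2,\qquad27A=1-3|\xi|^2+2\operatorname{Re}\xi^3 .$$

Convolution multiplies these Fourier coefficients, and reflection conjugates them. So both convolutions have second symmetric function $c=a+b-3ab$. The average of their third symmetric functions is

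$$C=A+B+\tfrac12ab-\tfrac92(aB+bA)+\tfrac{27}2AB\le A+B+\tfrac12ab .$$

By (5), each convolution has third symmetric function $\phi(Z)$, where

$$\phi(s)=\frac{(s^2-c)^2}{4(1+2s)},\qquad s\ge\sqrt c .$$

The function $\phi$ is strictly increasing. It is convex, because $f^2/g$ is jointly convex and increases with $f\ge0$. By Jensen's inequality, it suffices to show that $\phi(x+y)\ge C$.

Now $\frac12((x+y)^2-c)=u+v+xy+\frac32ab\ge0$. It is therefore enough to prove

$$u^2+v^2+2xy(u+v)+x^2y^2+3abxy\ \ge\ (1+2x+2y)\big(A+B+\tfrac12ab\big).$$

Since $x\ge\sqrt A$ and $u\ge\sqrt A$, we have $(1+2x+2y)A=u^2+2yA\le u^2+2xyu$. The term in $B$ is handled in the same way. It remains to check that

$$\big(\tfrac12+x+y-3xy\big)ab\le x^2y^2 .$$

If $x,y\le1/2$, the bracket is at most $1$, and $ab\le x^2y^2$. If $x\ge1/2$, the bracket is at most $2x$, and we use $a\le x/2$ and $b\le y^2$. The case $y\ge1/2$ is symmetric. ∎

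## IV. The Stability Condition as an Exact Threshold

The linear part of (2) is the matrix

$$M_{\beta\beta'}=\frac{j_\beta-1}{q_\beta-1}\sum_{\alpha:\,i_\alpha=2}\pi(\alpha|\beta)\,\Delta_\alpha\,\pi(\beta'|\alpha).$$

We denote its spectral radius by $\rho$. Spectral radii play the same role for multi-edge codes on the erasure channel [12]. The matrix $M$ is self-adjoint for the inner product with weights

$$u_\beta=\pi(\beta)\frac{q_\beta-1}{j_\beta-1}.$$

For cycle codes, we write $Z=\Delta/(q-1)$. Then $\rho=Z\sum_\beta\pi(\beta)(j_\beta-1)$. For example, a $D$-regular family on the $q$-ary symmetric channel has

$$\rho=(D-1)\left(2\sqrt{\frac{p(1-p)}{q-1}}+\frac{q-2}{q-1}\,p\right). \tag{6}$$

We call $p_s$ the value of $p$ at which (6) equals one.

Two more parameters are needed for general families:

$$\Lambda=\max\Big(1,\ \max_{\pi(\alpha,\beta)>0}\frac{(j_\beta-1)\Delta_\alpha}{q_\beta-1}\Big),\qquad
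\theta=\max_\alpha\int e^{-|\ell|/2}\,d\nu_\alpha(\ell).$$

The last integral equals $\sum_{a\ne0}\omega(a)/\Delta_\alpha$ for the channel $W_\alpha$. It is equal to one on an erasure channel. It is small when the Bhattacharyya mass lies at large log-likelihood ratios.

**Theorem 1.**

- **(a)** For every hybrid family and every family of cycle codes, MAP decoding fails if $\rho>1$.
- **(b)** For every family of cycle codes over $\mathbb F_3$, on every memoryless channel, BP succeeds if $\rho<1$.
- **(c)** For $D$-regular cycle codes over $\mathbb F_q$ with $q\le D^{2/3}/32$, on the $q$-ary symmetric channel, BP succeeds if $\rho\le1$.
- **(d)** Consider a hybrid family or a family of cycle codes with all check degrees at least three. If $\theta\le2^{-14}\Lambda^{-3}(q+\Lambda)^{-2}$, then BP succeeds if $\rho\le1$.

We prove necessity first, and then the three sufficiency statements.

*Proof of (a).* We combine an erasure decomposition, in the manner of [4], [5], with an area argument, as in [13].

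Fix $\varepsilon>0$ such that $(1-\varepsilon)\rho>1$. Reveal each symbol independently with probability $\varepsilon$. Withhold each syndrome independently with probability $\sigma>0$; such a check sends the uniform message.

Run density evolution for this system, starting from *exact* check messages. Let $\omega_\beta^{(t)}$ be the value of $\omega(b)$ for a check message at iteration $t$. This sequence is nondecreasing, and its limit $\omega_\beta$ is at least $\sigma$.

As $M$ is self-adjoint, it splits into irreducible blocks. Choose a block $J$ of spectral radius $\rho$, with a positive left eigenvector $\varphi$. We restrict vectors to $J$ and write $|\omega|=\max_{\beta\in J}\omega_\beta$. Our first goal is to bound $|\omega|$ from below, independently of $\sigma$.

Consider a tree of $K$ further iterations, whose leaves are check messages of iteration $t$. We give the decoder extra information, which can only decrease $\omega$ at the root. Restore the syndromes inside the tree, and reveal the true value at every leaf whose type is outside $J$. At each remaining leaf, with true value $X$, choose $b$ uniformly in its group. With probability $\min(1,R(b))$, reveal the unordered pair $\{X,X+b\}$. Otherwise reveal $X$.

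Given a pair of distinct values, the two values are equally likely. A leaf of type $\beta'$ is left ambiguous in each direction $b\neq0$ with probability $\omega^{(t)}_{\beta'}/q_{\beta'}$. Independently, all other leaves are exact with probability at least $1-C_K|\omega^{(t)}|$, where $C_K$ bounds the number of leaves.

Suppose that exactly one leaf is ambiguous. The ambiguity reaches the root when every symbol on its path is unrevealed, has degree two, and has the incoming direction in the image of its label. At a check of type $\beta'$, the incoming direction corresponds to a given nonzero direction of the next symbol with probability $1/(q_{\beta'}-1)$. The next extension makes the direction uniform again. At the root, the ratio $R$ in the surviving direction is a product of $K$ channel ratios.

Sum over leaves, types and directions with the weight $\sqrt R$. Each level then contributes the matrix $(1-\varepsilon)M$. To replace this weight by $\min(1,R)=\sqrt R\,e^{-|\ln R|/2}$, we multiply by

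$$\mathbb E\,e^{-|\ell_1+\dots+\ell_K|/2}\ge e^{-C\sqrt K}.$$

Here the $\ell_i$ are independent, with laws among the $\nu_\alpha$. The inequality follows from Jensen's inequality, since these laws are centered and have finite variance. We obtain, componentwise,

$$\omega^{(t+K)}\ge q^{-1}(1-\varepsilon)^Ke^{-C\sqrt K}\big(1-C_K|\omega^{(t)}|\big)M^K\omega^{(t)} .$$

Choose $K$ such that $q^{-1}((1-\varepsilon)\rho)^Ke^{-C\sqrt K}\ge2$. Multiply by $\varphi$ and let $t\to\infty$. Since $\varphi\cdot\omega>0$, we get $|\omega|\ge1/(2C_K)$. This bound does not depend on $\sigma$.

Let $\beta\in J$ attain $|\omega|$. A positive fraction of the symbols have degree two and two checks of type $\beta$. We have $\min(1,RR')\ge\min(1,R)\min(1,R')$, and entropy is at least error probability. By (1), the posterior entropy of these symbols on a deep tree with revealed boundary is bounded below, uniformly in $\sigma$. Revealing the boundary only decreases entropy. Hence, in the finite graph,

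$$\sum_vH(X_v\mid\mathbf Y,\text{ retained syndromes, other revealed symbols})\ge cn-o(n), \tag{7}$$

with $c>0$ independent of $\sigma$.

Let $h(s)$ be the conditional entropy of $\mathbf X$ in this system when symbols are revealed with probability $s$. The left side of (7) is $-h'(\varepsilon)$, and $-h'$ is nonincreasing. So $h(0)\ge\varepsilon cn-o(n)$. Restoring the withheld syndromes removes at most $O(\sigma n)$ of entropy. Taking $\sigma$ small proves (a). ∎

*Proof of (b).* The law of each input is invariant under $P\mapsto P^-$. Applying Lemma 3 to one input at a time gives $z^{(t+1)}_\beta\le w_\beta=(Mz^{(t)})_\beta$. Hence $z^{(t)}=O(\rho^t)$. ∎

*Proof of (c).* We first bring $z$ below a small multiple of $1/q$ with an auxiliary decoder. Lemma 2 then finishes the proof. Put

$$k=D-1,\qquad\lambda=kp,\qquad r=\frac{p}{(q-1)(1-p)},\qquad s=\frac{q^{3/2}}k .$$

The hypothesis on $q$ gives $s\le1/180$. We have $Z=(1-p)(2\sqrt r+(q-2)r)\ge p$. Thus $\rho\le1$ implies

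$$p\le\frac1k,\qquad\sqrt r\le\frac1k,\qquad\frac{k\lambda}{q-1}\le\frac1{4(1-p)}\le\frac13 . \tag{8}$$

*Step 1: removing isolated errors.* View the computation tree as a $k$-ary tree of checks. After rescaling, all labels equal one. Let $E_u$ be the error on the edge above $u$, and let $T_u$ be the sum of the errors on the edges just below $u$. The decoder observes $S_u=E_u+T_u$ at the descendants of the root. The check message is the posterior law of $T$ at the root.

Each vertex $u$ makes a *claim* $C_u$ about $E_u$. Let $\mathcal L_u$ be the set of nonzero claims of its children. We put $C_u=0$ if $S_u\in\mathcal L_u$, and $C_u=S_u$ otherwise. Vertices at the bottom claim zero. This rule is a form of leaf removal for matchings [14].

At height $t$, define

$$m_t=\mathbb P(C\ne0\mid E=0),\qquad\delta_t=\mathbb P(C\ne E\mid E\ne0).$$

At a given vertex, let $N_1$ count the children with $E\ne0$. Let $N_0$ count those with $E=0$ and $C\ne0$. Let $\mathcal B$ be the event that $N_1\ge2$, or that $N_1=1$ and this child has $C\neq E$. The event $T\notin\mathcal L\cup\{0\}$ implies $\mathcal B$. Also, false claims are uniform on $\mathbb F_q^*$. Therefore

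$$m_{t+1}\le\mathbb P(\mathcal B)\le\tfrac12\lambda^2+\lambda\delta_t,\qquad\delta_{t+1}\le\lambda+\frac{km_t}{q-1}.$$

By (8), $\limsup\delta_t\le7\lambda/4$. For large $t$ we thus have $\delta_t\le2\lambda$, and both $m_t$ and $\mathbb P(\mathcal B)$ are at most $3\lambda^2$. Given the erroneous children and their claims, the mean of $N_0$ is at most $3k\lambda^2\le(q-1)\lambda$.

Now keep only the list $\mathcal L$ at the root. For each possible list $L$, split $\mathbb P(\mathcal L=L)$ into three parts $A_L,I_L,O_L$. They correspond to $T=0$, to $T\in L$, and to $T\notin L\cup\{0\}$. Using $|\mathcal L|\le N_0+N_1$ and $\mathbb EN_1(N_1-1)\le\lambda^2$, we find

$$\sum_L I_L\le\lambda,\qquad\sum_L O_L\le3\lambda^2,\qquad\sum_L|L|A_L\le q\lambda,$$

$$\sum_L(|L|-1)I_L\le q\lambda^2,\qquad\sum_L|L|O_L\le3\lambda^2(q\lambda+1).$$

A check message satisfies

$$(q-1)z=\mathbb E\Big(\sum_x\sqrt{Q(x)}\Big)^2-1, \tag{9}$$

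and discarding observations increases this quantity. Apply the Cauchy–Schwarz inequality, first within each of the three parts and then over $L$:

$$\begin{aligned}(q-1)z&\le\sum_L\Big[(|L|-1)I_L+qO_L+2\sqrt{|L|A_LI_L}+2\sqrt{qA_LO_L}+2\sqrt{q|L|I_LO_L}\Big]\\
&\le4q\lambda^2+(2+2\sqrt3)\lambda\sqrt q+2\sqrt{3q\lambda^3(q\lambda+1)}\\
&\le9\big(\lambda\sqrt q+q\lambda^2\big).\end{aligned}$$

Since $\lambda\le q/(3k)$, the limit $z$ of $z^{(t)}$ satisfies $(q-1)z\le3s+s^2\le1/45$.

*Step 2: convergence to zero.* The channel law $\nu$ gives mass $1/(2+(q-2)\sqrt r)\ge1/3$ to the point $\ln r$. Lemma 1 therefore applies with $\tau=1/k$ and $\gamma=1/6$. Passing to the limit in (4), with $w=\rho z\le z$, gives

$$z\le w-w^2\Big(\frac1{288/k+24w}-0.51\,(q-1)\Big),$$

because $\kappa(1/45)<0.51$. The bracket is positive, since

$$0.51\,(q-1)\Big(\frac{288}k+24w\Big)\le0.51\Big(\frac{288}{180\sqrt2}+\frac{24}{45}\Big)<1 .$$

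If $w>0$, we would have $z<w\le z$. So $w=0$, and then $z=0$. ∎

*Proof of (d).* At the first iteration, estimate each input of a check from its channel alone. By (1), the estimated sum is wrong with probability at most $\eta=\Lambda(q_\beta-1)\theta/2$. Equation (9) and the Cauchy–Schwarz inequality give

$$z^{(1)}_\beta\le2\sqrt{\frac{\eta}{q_\beta-1}}+\eta\le2\sqrt{\Lambda\theta}.$$

From then on, (2) gives

$$w_\beta\le2\Lambda^{3/2}\theta^{1/2}\le\frac1{64(q+\Lambda)} .$$

By Markov's inequality and evenness, $\nu_\alpha\{e^{\ell/2}\le2\theta\}\ge1/4$. So Lemma 1 applies with $\tau=2\theta$ and $\gamma=1/8$. The bracket in (4) is then at least

$$\frac1{1024\,\theta+32w_\beta}-q\ge1.9\,(q+\Lambda)-q\ge\Lambda+1 .$$

Let $z$ be the limit of $z^{(t)}$, and define $w$ from it by (2). We obtain $z_\beta\le w_\beta-(\Lambda+1)w_\beta^2$. In particular $z_\beta\le w_\beta$, so that

$$z_\beta+(\Lambda+1)z_\beta^2\le w_\beta .$$

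Multiply by $u_\beta z_\beta$ and sum. By (2),

$$\sum_\beta u_\beta z_\beta^2+(\Lambda+1)\sum_\beta u_\beta z_\beta^3\le\sum_\alpha\pi(\alpha)\Delta_\alpha y_\alpha^{\,i_\alpha}.$$

On the right, the symbols of degree two contribute $\langle z,Mz\rangle_u\le\sum_\beta u_\beta z_\beta^2$, because $\rho\le1$. For the other symbols, $y_\alpha\le1$ and Jensen's inequality bound the contribution by

$$\sum_{\alpha,\beta}\pi(\alpha,\beta)\Delta_\alpha z_\beta^3\le\Lambda\sum_\beta u_\beta z_\beta^3 .$$

It follows that $\sum_\beta u_\beta z_\beta^3\le0$. Hence $z=0$. ∎

## V. Analysis of the Exact Threshold

### A. Hybrid Codes on Binary Channels

Suppose that the $m_\alpha=\log_2q_\alpha$ bits of each symbol are sent over a binary symmetric channel (BSC) or a binary-input Gaussian channel (BI-AWGN). If the Bhattacharyya parameter of this channel is $B$, then $\Delta_\alpha=(1+B)^{m_\alpha}-1$.

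**Corollary 1.** Fix the orders, the symbol degrees and the proportions $\pi$ of a hybrid family, with a positive proportion of symbols of degree two. Let $j_\beta=NJ_\beta$, where the $J_\beta$ are fixed positive integers. For all sufficiently large $N$, on the BSC and the BI-AWGN channel, BP succeeds if $\rho\le1$ and MAP decoding fails otherwise.

*Proof.* Some diagonal entry of $M$ is at least a constant times $NB$. So $\rho\le1$ implies that $B=O(1/N)$ and that $\Lambda$ is bounded.

Let $\omega_1$ be the value of $\omega$ for one bit. Treating the directions of weight one separately gives

$$\theta\le\frac{\omega_1}B+\max_\alpha\Big(1-\frac{m_\alpha B}{\Delta_\alpha}\Big).$$

The ratio $\omega_1/B$ equals $\sqrt{p/(1-p)}$ on the BSC. On the BI-AWGN channel with inputs $\pm1$, it is at most the standard deviation of the noise. Hence $\theta\to0$ as $N\to\infty$, and parts (a) and (d) of Theorem 1 apply. ∎

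**Remark 1.** Consider the $G(2)$–$G(q)$ codes examined in [3], with $q=2^m$, symbols of degree two and checks of degree $j$. Let $f$ be the fraction of edges attached to binary symbols. Here $\rho\le1$ gives $B\le(q-1)/(j-1)$ and $\Lambda\le q-1$, whatever the value of $f$. For fixed $q$ and large $j$, the common BP and MAP threshold on both channels is therefore the root $B$ of

$$(j-1)\big[fB+(1-f)((1+B)^m-1)\big]=q-1 .$$

**Remark 2.** For a standard ensemble over one field, $\rho$ equals the product $\Omega\Delta$ of [3]. The two can differ when orders are mixed. For $f=1$ above, $\rho=(j-1)B/(q-1)$, whereas $\Omega\Delta$ is smaller by a factor $q-1$. Our proofs do not use the theorem of [3].

### B. Word Error Probability

Take a uniformly random $D$-regular graph on $N$ vertices, with any nonzero labels. Shorten its cycle code by fixing to zero every symbol on a cycle of length at most $g=\ln\ln N$. With high probability, this affects only $o(N)$ symbols.

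**Corollary 2.** Let $q=3$ or $q\le D^{2/3}/32$. On the $q$-ary symmetric channel, the average ML word error probability of the shortened code tends to zero for $p<p_s$. It stays bounded away from zero for $p>p_s$.

*Proof.* Shortening changes the conditional entropy by $o(N)$, so Theorem 1(a) gives the second statement.

Let $p<p_s$. With a slowly growing number of iterations, BP leaves $o(N)$ wrong symbols with high probability. Choose the most likely codeword within distance $\delta N/2$ of its output. ML decoding is at least as good as this rule.

Apart from an event of vanishing probability, an error requires a nonzero codeword of weight at most $\delta N$ with likelihood ratio at least one. One connected component of its support then has the same property. This component has minimum degree at least two, $w>g$ edges and $v\le w$ vertices. It supports at most $(q-1)^{w-v+1}$ codewords of weight $w$. Each of them has ratio at least one with probability at most $Z^w$.

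We count such subgraphs in the configuration model, which is simple with probability bounded away from zero [15]. For any $x>0$, their expected number is at most

$$\frac{N^v}{v!}\cdot\frac{\big(\binom D2x^2(1+x)^D\big)^v}{x^{2w}}\cdot\frac{2^ww!}{(ND-2w)^w}
\le\Big(\frac{(D-1)(1+x)^D}{1-\delta}\Big)^w\Big(\frac\delta{x^2}\Big)^{w-v}.$$

Choose $x$, and then $\delta$, such that $\rho(1+x)^D<1-\delta$ and $(q-1)\delta<x^2$. The union bound is then a convergent geometric sum over $w-v\ge0$ and $w>g$. It tends to zero. ∎

### C. Where Stability Is Not the Threshold

**Theorem 2.**

- **(a)** Let $q=2^m\ge4$ and $D\ge q$. Consider binary symbols of degree two and checks of degree $D$ in $G(q)$. On some binary erasure channel with $\rho<1$, BP does not succeed. The same holds for $D$-regular cycle codes over $\mathbb F_q$ on a suitable symmetric channel.
- **(b)** Let $300D^{2/3}\le q\le(D/4900)^2$. For $D$-regular cycle codes over $\mathbb F_q$ on the $q$-ary symmetric channel, MAP decoding fails at $p=7(q/D^6)^{1/4}$, although $\rho<1$.

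*Proof of (a).* Let $k=D-1$, and let $\varepsilon$ be the erasure probability. Then $\rho=k\varepsilon/(q-1)$. Density evolution reads $x\mapsto\varepsilon F(x)$. Here $F(x)$ is the probability that a uniform nonzero vector lies in the binary span of $\mathrm{Bin}(k,x)$ independent uniform nonzero vectors.

Two such vectors span $2+(q-3)/(q-1)$ nonzero elements on average. Hence

$$F(x)=\frac{kx}{q-1}+\binom k2\frac{q-3}{(q-1)^2}x^2+O(x^3).$$

For small $x_0>0$, the value $\varepsilon=x_0/F(x_0)$ is below $(q-1)/k\le1$. It therefore gives $\rho<1$. As $F$ is increasing and $x_0\le\varepsilon$, the recursion never falls below $x_0$.

For the cycle code, use the following channel. With probability $\varepsilon$ it outputs the unordered pair $\{X,X+a\}$, with $a$ uniform and nonzero. Otherwise it outputs $X$. The recursion and the value of $\rho$ are the same. ∎

*Proof of (b).* Put $\lambda=Dp=7(q/D^2)^{1/4}$, so that $\lambda\le1/10$. By (6),

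$$\rho\le2\sqrt{2\lambda D/q}+\lambda\le2\sqrt{14\cdot300^{-3/4}}+0.1<1 .$$

Let $N$ be the number of checks. Write the error pattern as $\mathbf E=\mathbf E'+\mathbf E''$, where $\mathbf E'$ consists of the connected components of its support that are paths with two edges. The expected fraction of vertices covered by these components tends to

$$f=3\binom D2p^2(1-p)^{3D-4}\ge\lambda^2/2 .$$

Let $r=p/((q-1)(1-p))$, so that $r\le3\lambda/(Dq)$. Given $\mathbf E''$, a pattern $\mathbf E'$ with $h$ components has probability at most $r^{2h}$. This follows by comparing it with $\mathbf E'=0$. Therefore

$$H(\mathbf E'|\mathbf E'')\ge\tfrac23fN\ln(1/r)-o(N).$$

The syndrome $\mathbf S'$ of $\mathbf E'$ vanishes outside the covered vertices. Thus $H(\mathbf S')\le Nf\ln(eq/f)+o(N)$. Revealing $\mathbf E''$ to the decoder gives

$$\frac{H(\mathbf X|\mathbf Y,\mathbf S)}N\ge\frac{H(\mathbf E'|\mathbf E'')-H(\mathbf S')}N\ge\frac f3\ln\frac{f^3}{e^3q^3r^2}-o(1).$$

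The argument of the logarithm is at least $\lambda^4D^2/(72e^3q)=2401/(72e^3)>1$. ∎

**Remark 3.** Theorems 1(c) and 2(b) locate the transition at $q$ of order $D^{2/3}$, for BP and MAP decoding alike. Beyond it, paths of two errors carry more entropy than their syndromes can describe. This obstruction is invisible to the linearized recursion.

**Remark 4.** The constants have not been optimized. For $q\ge4$, the sufficiency results require large check degrees, so they do not cover the small degrees used in practice. The linear-time guarantee, with a fixed number of BP iterations, concerns the symbol error probability. Corollary 2 does not give an efficient decoder for the whole word.
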